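# Convergence of Online Multimodal Dictionary Learning with One Update per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

The OTL algorithm of Traoré, Berar and Rakotomamonjy learns a Tucker dictionary from a stream of tensors while storing two small matrices per mode. Its convergence theorem concerns an idealized scheme that spends infinitely many samples on each block update. We analyse the one-pass algorithm itself, whose stored model need not majorize the loss. We assume bounded data that are independent or uniformly geometrically mixing, a positive ridge penalty, and convex constraint sets that are bounded or contain the origin. Sparse codes need not be unique, so the expected loss may be nonsmooth.

With the original weights $1/t$, the iterates converge almost surely to the set of Clarke critical points. With weights $t^{-1/2}$, the best of the first $T$ iterates has stationarity residual $O(T^{-1/4}\log^2T)$ with high probability. For polyhedral constraints, every data distribution and almost every centre of the ridge penalty, the weights $(1+\log t)/t$ give almost sure convergence to a single point at the rate $O(t^{-1/2}\log^{5/2}t)$. The exponent $1/2$ cannot be improved.

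*Keywords:* tensor, online dictionary learning, block coordinate descent, dependent data, convergence rate

## 1. Introduction

Multimodal dictionary learning represents tensors by sparse cores and one dictionary matrix per mode. Traoré, Berar and Rakotomamonjy [1] introduced an online method for this task, named OTL. It codes each incoming tensor, updates two statistics per mode, and solves one small quadratic problem per mode.

The theorem of [1] gives convergence to stationary points for a double loop in which every block update is a limit over infinitely many samples. It assumes that the codes are unique and that the iterates remain in the interior of a compact set. It also assumes that the $k$th update has length at most $k^{-1/2}$. It gives no rate. The one-pass algorithm behaves differently, because it stores each sample with the other modes frozen at their values on arrival.

The related convergence results fall into two classes.

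The first class is stochastic majorization-minimization [2, 3], extended to Markovian data in [4] and to tensor dictionaries in [5, 6]. For block-convex surrogates, Lyu [6] obtains the rate $\widetilde O(T^{-1/8})$ for the expected loss, and $\widetilde O(T^{-1/4})$ under an interiority assumption. These results need a surrogate that majorizes the loss with a smooth error, and the tensor versions restrict each update to a shrinking ball. The OTL model is not such a surrogate (Section 6.1). Storing the natural majorizing Tucker surrogate takes $\prod_n I_nJ_n+\prod_nJ_n^2$ numbers, whereas the OTL statistics take $\sum_n(I_nJ_n+J_n^2)$.

The second class consists of stochastic gradient methods. The rate $\widetilde O(T^{-1/4})$ is known for smooth losses with dependent data [7], and for smooth or weakly convex losses with independent data [8, 9]. The nonsmooth analyses [10, 11] use definability or a Sard condition and give no rate. Convergence to a single point is known for definable smooth losses [8] and for generic tilts of semialgebraic ones [12]. Random tilts are also used for convex problems in [13]. The expected dictionary loss need not be smooth or weakly convex (Section 6.2), and we impose no definability on the data distribution.

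Our contributions, under the assumptions of Section 4, are as follows.

1. We prove almost sure convergence of one-pass OTL to the critical set, without the uniqueness, compactness, radius and interiority assumptions on the codes and iterates in [1]. The data may be dependent, and one gradient step per mode suffices.
2. We prove the rate $\widetilde O(T^{-1/4})$ for the weights $t^{-1/2}$. This improves the general exponent $1/8$ of [6], and reaches the exponent of [7] without smoothness.
3. For polyhedral constraints and almost every ridge centre, we prove convergence of the whole sequence. Suitable weights give the last-iterate rate $\widetilde O(t^{-1/2})$, which is optimal up to logarithms. To our knowledge, no such result was available for online dictionary learning with an arbitrary bounded distribution.

For smooth losses and independent data, variance reduction has the better worst-case rate $\widetilde O(T^{-1/3})$ [14]. Item 2 does not improve on it in that setting. The rate in item 3 is faster, but it is asymptotic and needs a generic centre.

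## 2. Notations

- Data tensors lie in $\mathbb R^{I_1\times\dots\times I_N}$ and cores in $\mathbb R^{J_1\times\dots\times J_N}$. The mode-$n$ product is $\times_n$, and $X^{(n)}$ is the mode-$n$ matricization of a tensor $X$.
- A dictionary is a tuple $A=(A^{(1)},\dots,A^{(N)})$ with $A^{(n)}\in\mathbb R^{I_n\times J_n}$. Dictionaries form a Euclidean space $\mathbb A$ of dimension $d$.
- The Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$.
- The Clarke subdifferential is $\partial$, and $N_{\mathbb K}$ is the normal cone to $\mathbb K$.
- A function is *locally semiconcave* if, on each ball, it becomes concave after subtraction of a multiple of $\|\cdot\|^2$.

## 3. Multimodal dictionary learning

### 3.1. The problem

Fix a code penalty $\Omega_1$, a number $\mu>0$ and a centre $Z\in\mathbb A$. Set
$$L(X,G,A)=\tfrac12\|X-G\times_1A^{(1)}\cdots\times_NA^{(N)}\|^2+\Omega_1(G)+\tfrac\mu2\|A-Z\|^2,$$
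$$l(X,A)=\min_GL(X,G,A),\qquad f(A)=\mathbb E_{X\sim\mathbb P}\,l(X,A).$$
The problem is to minimize $f$ over $\mathbb K=\mathbb K_1\times\dots\times\mathbb K_N$. The objective in the theorem of [1] has $\Omega_1=\alpha\theta\|\cdot\|_1$, $\mu=\alpha(1-\theta)$ and $Z=0$.

### 3.2. Algorithm

Fix $A_0\in\mathbb K$, weights $w_t$ with $w_1=1$, a tolerance $c_1\ge0$ and a step bound $\eta>0$. On receiving $X_t$, perform two steps.

**Sparse coding.** Choose any $G_t$ with
$$L(X_t,G_t,A_{t-1})\le l(X_t,A_{t-1})+c_1w_t .\tag{1}$$

**Block coordinate descent.** For $n=1,\dots,N$, let $B_t^{(n)}$ be the mode-$n$ matricization of $G_t\times_{p<n}A_t^{(p)}\times_{p>n}A_{t-1}^{(p)}$. Update
$$P_t^{(n)}=(1-w_t)P_{t-1}^{(n)}+w_tX_t^{(n)}B_t^{(n)\top},\qquad Q_t^{(n)}=(1-w_t)Q_{t-1}^{(n)}+w_tB_t^{(n)}B_t^{(n)\top}.$$
Up to an additive constant, these matrices determine the quadratic function
$$h_t^{(n)}=(1-w_t)h_{t-1}^{(n)}+w_tg_t^{(n)},\qquad g_t^{(n)}(U)=\tfrac12\|X_t^{(n)}-UB_t^{(n)}\|^2+\tfrac\mu2\|U-Z^{(n)}\|^2 .$$
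Obtain $A_t^{(n)}$ in either of two ways:

- minimize $h_t^{(n)}$ over $\mathbb K_n$;
- take one or more projected gradient steps on $h_t^{(n)}$, starting from $A_{t-1}^{(n)}$, with step $\min\{\eta,(\mu+\|Q_t^{(n)}\|_2)^{-1}\}$.

With $w_t=1/t$, $Z=0$, no constraints and exact solves, this is Algorithm 3 of [1], with its statistics divided by $t$.

### 3.3. Critical points

A point $A\in\mathbb K$ is *critical* if $0\in\partial f(A)+N_{\mathbb K}(A)$. If the code at $A$ is unique for almost every $X$, Danskin's theorem gives $\partial f(A)=\{\nabla f(A)\}$. Criticality is then ordinary stationarity, as in [1].

We measure approximate criticality by the residual
$$s(A)=\inf_{U\in\mathbb A,\ V\in\mathbb K}\Big\{\|U-A\|+\|V-A\|+\operatorname{dist}\big(0,\partial f(U)+N_{\mathbb K}(V)\big)\Big\}.$$
When $\nabla f$ is Lipschitz, a constant multiple of $s$ bounds the usual projected gradient residual.

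## 4. Theoretical results

Let $(\mathcal F_t)$ be a filtration to which the data and the algorithm are adapted. We make four assumptions.

- **Assumption I.** The samples and the support of $\mathbb P$ lie in the ball of radius $R$. There are $c_0>0$ and $\rho\in(0,1)$ such that, for all $t\ge0$ and $m\ge1$, the law of $X_{t+m}$ given $\mathcal F_t$ is almost surely within total variation $c_0\rho^m$ of $\mathbb P$.
- **Assumption II.** The penalty $\Omega_1$ takes values in $[0,\infty]$, is lower semicontinuous, vanishes at $0$ and has bounded sublevel sets. Moreover $\mu>0$.
- **Assumption III.** Each $\mathbb K_n$ is closed and convex, and either is bounded or contains $0$.
- **Assumption IV.** We have $w_1=1$ and $w_t\in(0,1)$ for $t\ge2$. The sequence $w_t$ is nonincreasing with limit $0$, and $tw_t$ is nondecreasing.

Assumption I covers bounded independent samples and bounded functions of uniformly ergodic Markov chains. Assumption IV covers $t^{-\beta}$ for $0<\beta\le1$, and $(1+\log t)/t$.

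**Theorem 1.** *Under Assumptions I–IV, the iterates stay in a deterministic ball. There is a constant $C$ such that, for every $\delta\in(0,1)$, with $\Lambda_t=\log(et/\delta)$, the following two bounds hold with probability at least $1-\delta$:*
$$\sum_{t\le T}w_t\,s(A_t)^2\le C\sum_{t\le T}w_t^2\Lambda_t^3\qquad\text{for all }T\ge1,\tag{2}$$
$$f(A_t)\le f(A_u)+C\sum_{i>u}w_i^2\Lambda_i^3\qquad\text{for all }0\le u\le t.\tag{3}$$
*In particular, $w_t=t^{-1/2}$ gives $\min_{t\le T}s(A_t)\le CT^{-1/4}\Lambda_T^2$ on this event.*

*If $\sum_tw_t^2\log^3t<\infty$, as is the case for $w_t=1/t$, then almost surely $f(A_t)$ converges and the distance from $A_t$ to the critical set tends to $0$.*

The bound (3) adds information that stationarity does not give. With the $\ell_1$ penalty and $Z=0$, all codes vanish near $A=0$, so the zero dictionary is a local minimizer. By (3), a run whose objective falls below $f(0)$ by more than the stated margin cannot converge to it.

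**Theorem 2.** *Suppose that Assumptions I–IV hold, that $\mathbb K$ is a polyhedron (possibly $\mathbb A$), and that $\sum_tw_t^2\log^3t<\infty$. There is a Lebesgue-null subset of $\mathbb A$, depending only on $\mathbb P,\Omega_1,\mu,\mathbb K$, such that for every $Z$ outside it the following hold almost surely.*

1. *The sequence $A_t$ converges to a critical point $A_\infty$.*
2. *If $w_t=1/t$, then $\|A_t-A_\infty\|=O(t^{-\kappa})$ for some $\kappa>0$.*
3. *If $w_t=(1+\log t)/t$, then*
$$\|A_t-A_\infty\|^2+|f(A_t)-f(A_\infty)|=O(t^{-1}\log^5t).$$

A centre drawn once from an arbitrarily small ball around $0$ therefore works with probability one. Theorem 2 makes no claim about the particular centre $Z=0$, while Theorem 1 covers every centre. The constants depend on the dimensions.

### Sketch of the proof

**First step.** On a short window of time, the model fails to majorize the loss by a quadratic term proportional to the weight of the window. The samples before the window supply a strongly convex term proportional to their own weight, which is much larger. The second term absorbs the first. This gives an approximate descent inequality for $f$ (Appendix C), and it is the main new step.

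**Second step.** Summing over windows bounds the residual by a geometric average of recent decreases of $f$. This proves Theorem 1 (Appendix D).

**Third step.** For almost every $Z$, the restriction of $f$ to the affine hull of each face of $\mathbb K$ satisfies an error bound. This turns the second step into a contraction and proves Theorem 2 (Appendix E).

Several ingredients come from earlier work. Property 3 is a form of the known fact that following the leader has nonnegative regret; see [15]. Tracking an average of past losses goes back to [2], and comparing the last iterate with window averages is used in [16]. We use time windows as in [8, 17] and conditioning on a distant past as in [4]. We also use the variational argument of [18] and a genericity argument related to [19].

## 5. Extensions

The three extensions below were proposed in [1] without a convergence theorem.

### 5.1. Minibatches

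Suppose each step receives a batch of fixed size, every member of which satisfies Assumption I. Code each member as in (1), and average the contributions to the statistics. Both theorems hold with the same proofs, with $g_t$ and $l(X_t,\cdot)$ replaced by batch averages. The only distributional input is the conditional mean bound in Property 4, and averaging preserves it.

### 5.2. Positivity constraints

Take each $\mathbb K_n$ to be the nonnegative orthant, and let $\Omega_1$ be infinite outside the nonnegative cores. Both theorems apply directly, including when the limit has zero entries.

### 5.3. Orthogonality constraints

For some modes, let $\mathbb K_n=\{U:U^\top U=I\}$. For these modes add the damping term $\frac\beta2\|U-A_{t-1}^{(n)}\|^2$ to $g_t^{(n)}$, and minimize $h_t^{(n)}$ exactly.

**Corollary 3.** *If the other assumptions hold and $\beta$ is a sufficiently large constant, Theorem 1 holds for this variant. For these modes, $N_{\mathbb K_n}$ denotes the normal space.*

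*Proof.* The bounds on codes and dictionaries in Property 1 do not involve $\beta$. Hence $\|X_t^{(n)}B_t^{(n)\top}+\mu Z^{(n)}\|_2\le\beta_0$ for a constant $\beta_0$ independent of $\beta$. Take $\beta\ge\beta_0+\mu$, and drop the mode index.

On $\mathbb K_n$ we have $h_t(U)=\text{const}-\langle\widetilde P_t,U\rangle$, where
$$\widetilde P_t=(1-w_t)\widetilde P_{t-1}+w_t(X_tB_t^\top+\mu Z+\beta A_{t-1}).$$
We claim that $\widetilde P_t=A_tH_t$ with $H_t\succeq\mu I$. By induction, and because $w_1=1$, every unit vector $x$ satisfies
$$\langle A_{t-1}x,\widetilde P_tx\rangle\ge(1-w_t)\mu+w_t(\beta-\beta_0)\ge\mu.$$
So the singular values of $\widetilde P_t$ are at least $\mu$. The minimizer $A_t$ is its polar factor, which proves the claim. Consequently, on $\mathbb K_n$,
$$h_t(U)-h_t(A_t)=\tfrac12\operatorname{tr}\big((U-A_t)H_t(U-A_t)^\top\big)\ge\tfrac\mu2\|U-A_t\|^2.$$
Thus (4) below holds. For exactly minimized modes, Appendices B–D use convexity only through (4) and closedness of the graph of $N_{\mathbb K}$. The damping term has a bounded Hessian and zero gradient at $A_{t-1}^{(n)}$, so Property 2 also persists. ∎

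## 6. Examples

In these examples $\Omega_1=\|\cdot\|_1$. For scalars $x,a>0$ with $ax>1$, we use
$$\min_G\ \tfrac12(x-aG)^2+|G|=\frac xa-\frac1{2a^2}.$$

### 6.1. The model does not majorize the loss

Take $N=2$, all sizes equal to $1$, $X_t=5/2$, $\mu=3/2$, $Z=0$ and $A_0=(1,1)$. With exact solves, the code is $3/2$ and the algorithm stays at $A_0$. Along the line $(a,a)$, the functions $f$ and $h_t^{(1)}+h_t^{(2)}$ both have derivative $0$ at $a=1$. Their second derivatives are $8$ and $15/2$ respectively. After the values at $A_0$ are matched, the model lies strictly below $f$ at nearby points of this line.

### 6.2. The loss need not be weakly convex

Take $N=1$, $I_1=1$, $J_1=2$ and $X=2$. Near $(1,1)$, the loss without its ridge term is a smooth function of $\max(a_1,a_2)$ with negative derivative. It has a concave kink on the diagonal, so $f$ is neither differentiable nor weakly convex.

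### 6.3. The exponent 1/2 is optimal

Take $N=I_1=J_1=1$, $\mathbb K=[1,2]$, $\mu=1$ and $|Z|\le1/4$. Let the samples be independent, equal to $4$ with probability $p\in[1/2,3/4]$ and to $0$ otherwise.

**Proposition 4.** *There is a unique critical point $a(p)$. No sequence of estimators based on $t$ samples has error $o(t^{-1/2})$ in probability for almost every $p$.*

*Proof.* We have $f'(a)=a-Z-p(4a-1)/a^3$. On $[1,2]$, $1\le f''\le6$ and $(4a-1)/a^3\ge7/8$. Also $f'(1)<0<f'(2)$. Hence $a(p)$ is unique and $a'(p)\ge1/7$.

Let $\pi_t(p)$ be the probability that the error is at least $t^{-1/2}/14$. The laws of $t$ samples at $p$ and at $p+t^{-1/2}\le 3/4$ have Kullback–Leibler divergence at most $16/3$. By Result V,
$$\pi_t(p)+\pi_t(p+t^{-1/2})\ge\tfrac12e^{-16/3}.$$
If $\pi_t\to0$ almost everywhere, integrating this inequality in $p$ contradicts dominated convergence. ∎

## 7. Conclusion

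For bounded, uniformly mixing data and a positive ridge penalty, one-pass OTL converges to the critical set although its model does not majorize the loss. With polyhedral constraints, a generic ridge centre and slightly larger weights, its last iterate attains the statistical rate up to logarithms. We have not shown that the limit is a local minimizer, or that the whole sequence converges for every distribution when $Z=0$.

## Appendix A. Supplemental notations

The letter $C$ denotes deterministic constants that may change from line to line. They may depend on the problem, the algorithm parameters and the weight sequence. They do not depend on time indices or on $\delta$.

Write $l_t=l(X_t,\cdot)$, $g_t(A)=\sum_ng_t^{(n)}(A^{(n)})$ and $h_t(A)=\sum_nh_t^{(n)}(A^{(n)})$. Let $Y_t$ minimize $h_t$ over $\mathbb K$, and put $Y_0=A_0$. Strong convexity gives
$$h_t(U)\ge h_t(Y_t)+\tfrac\mu2\|U-Y_t\|^2\quad(U\in\mathbb K),\qquad-\nabla h_t(Y_t)\in N_{\mathbb K}(Y_t).\tag{4}$$

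Set $W_0=0$, $W_t=\prod_{i=2}^t(1-w_i)^{-1}$ and $a_t=W_t-W_{t-1}=w_tW_t$. Then $W_th_t=\sum_{i\le t}a_ig_i$.

Assumption IV gives $w_t\ge1/t$ and $w_t/w_{t-1}\ge(t-1)/t$. It follows that $W_t/W_u\ge t/u$ for $1\le u\le t$, and that $a_t$ is nondecreasing.

Finally, for $0\le u<t$, define
$$\Gamma_{u,t}(U)=\sum_{i=u+1}^ta_i\big(g_i(U)-g_i(Y_{i-1})\big).$$

## Appendix B. Useful properties

**Property 1.** *There is a deterministic $r$ with $\|A_t\|,\|Y_t\|\le r$ for all $t$. Let $\mathbb D$ be the closed ball of radius $r+1$ in $\mathbb A$. On $\mathbb D$, the functions $l(X,\cdot)$ with $\|X\|\le R$, $f$, $g_t$ and $L(X_t,G_t,\cdot)$ are uniformly bounded and Lipschitz. The last two have uniformly bounded Hessians. The function $f$ is locally semiconcave on $\mathbb A$. Moreover,*
$$\|Y_t-Y_{t-1}\|+\|A_t-Y_t\|+\|A_{t-1}-Y_{t-1}\|\le Cw_t.\tag{5}$$

*Proof.* Comparison with $G=0$ shows that all exact codes, and all $G_t$, lie in the compact set $\{\Omega_1\le R^2/2+c_1\}$. Thus $l(X,\cdot)$ is a minimum of polynomials with uniformly bounded coefficients. It is therefore locally Lipschitz and locally semiconcave, uniformly in $X$, and so is $f$.

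We next bound the iterates. There is nothing to prove for a bounded $\mathbb K_n$, so suppose $0\in\mathbb K_n$. The function $h=h_t^{(n)}$ is nonnegative, and $h(0)\le\mu r_n^2/2$ with $r_n^2=R^2/\mu+\|Z^{(n)}\|^2$. Strong convexity gives $\|Y_t^{(n)}\|\le r_n$.

Consider a projected gradient step $U\mapsto U^+$ with step $\eta'\le(\mu+\|Q_t^{(n)}\|_2)^{-1}$. We have
$$\|\nabla h(U)\|^2\le2h(U)/\eta',\qquad\langle\nabla h(U),U\rangle\ge h(U)-h(0)+\tfrac\mu2\|U\|^2.$$
The projection is nonexpansive and fixes $0$, so
$$\|U^+\|^2\le\|U-\eta'\nabla h(U)\|^2\le(1-\eta'\mu)\|U\|^2+\eta'\mu r_n^2 .$$
Hence $\|A_t^{(n)}\|\le\max\{r_n,\|A_0^{(n)}\|\}$. All $B_t^{(n)}$ and $Q_t^{(n)}$ are now bounded, and the remaining regularity claims follow.

For $t\ge2$, (4) and the minimality of $Y_{t-1}$ give
$$\tfrac\mu2\|Y_t-Y_{t-1}\|^2\le h_t(Y_{t-1})-h_t(Y_t)\le w_t\big(g_t(Y_{t-1})-g_t(Y_t)\big)\le Cw_t\|Y_t-Y_{t-1}\|.$$
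Thus $\|Y_t-Y_{t-1}\|\le Cw_t$, which also holds trivially at $t=1$.

The gradient steps are bounded below by a positive constant. Each block update therefore contracts towards $Y_t^{(n)}$ by a fixed factor $\omega<1$. Since $w_i\le(t/i)w_t\le(1+t-i)w_t$ for $i\le t$, we obtain
$$\|A_t-Y_t\|\le C\sum_{i\le t}\omega^{t-i}w_i\le Cw_t .$$
Together with $w_{t-1}\le2w_t$, this proves (5). ∎

**Property 2.** *There is a constant $K>0$ such that, for all $t\ge1$ and $U\in\mathbb D$,*
$$l_t(U)-l_t(Y_{t-1})\le g_t(U)-g_t(Y_{t-1})+K\|U-Y_{t-1}\|^2+Cw_t .$$

*Proof.* Write $L_t=L(X_t,G_t,\cdot)$. We have $l_t(U)\le L_t(U)$. By (1) and (5), $l_t(Y_{t-1})\ge L_t(Y_{t-1})-Cw_t$.

The $n$th block of $\nabla g_t(Y_{t-1})$ equals the $n$th block of $\nabla L_t$ at the point
$$\big(A_t^{(1)},\dots,A_t^{(n-1)},Y_{t-1}^{(n)},A_{t-1}^{(n+1)},\dots,A_{t-1}^{(N)}\big).$$
By (5), this point is within $Cw_t$ of $Y_{t-1}$. So $L_t-g_t$ has gradient of norm at most $Cw_t$ at $Y_{t-1}$, and its Hessian is bounded on $\mathbb D$. Taylor's formula concludes the proof. ∎

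**Property 3.** *For $0\le u<t$, we have $\Gamma_{u,t}(Y_t)\le-\frac\mu2W_u\|Y_t-Y_u\|^2$.*

*Proof.* Put $H_i=\sum_{j\le i}a_jg_j$. Minimality gives
$$H_i(Y_i)\le H_i(Y_{i-1})=H_{i-1}(Y_{i-1})+a_ig_i(Y_{i-1}).$$
Summing over $u<i\le t$ gives $H_t(Y_t)\le H_u(Y_u)+\sum_{i=u+1}^ta_ig_i(Y_{i-1})$. This says that $\Gamma_{u,t}(Y_t)\le H_u(Y_u)-H_u(Y_t)$. For $u=0$ the right side is zero. For $u\ge1$, apply (4). ∎

**Property 4.** *Let $m\ge1$, and let $i$ range over a finite interval of integers $i\ge m$. Let $\psi_i$ be an $\mathcal F_{i-m}$-measurable random function with $\int\psi_i\,d\mathbb P=0$ and $|\psi_i|\le b_i$, where $b_i$ is bounded and $\mathcal F_{i-m}$-measurable. For $\theta,x>0$, with probability at least $1-me^{-x}$,*
$$\sum_i\psi_i(X_i)\le2c_0\rho^m\sum_ib_i+\frac\theta2\sum_ib_i^2+\frac{mx}\theta .$$

*Proof.* By Assumption I, $\bar\psi_i=\mathbb E[\psi_i(X_i)\mid\mathcal F_{i-m}]$ satisfies $|\bar\psi_i|\le2c_0\rho^mb_i$. Along each residue class modulo $m$, Result I shows that
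$$\exp\sum_i\big(\theta(\psi_i(X_i)-\bar\psi_i)-\theta^2b_i^2/2\big)$$
has expectation at most $1$. Apply Markov's inequality to each class and add the $m$ resulting bounds. ∎

## Appendix C. Descent on a window

Let $\tau=\min\{1,\mu/(32K)\}$ and $m_u=\lceil\log u/\log(1/\rho)\rceil$. Fix $t_0\ge2$ such that $w_u\le\tau/4$ and $m_u\le u$ for all $u\ge t_0$. Note that $\rho^{m_u}\le1/u\le w_u$.

A *window* is a pair $(u,t)$ with $t_0\le u<t$ and $W_t\le(1+\tau)W_u$. For $u<i\le t$, write
$$S_i=W_i-W_u,\qquad\gamma_i=a_i/S_i,\qquad D_i=\|Y_i-Y_u\|,$$
and put $D_u=0$. The facts in Appendix A give
$$t\le2u,\qquad\tfrac12w_u\le w_i\le w_u,\qquad w_uW_u\le a_i\le2w_uW_u,\qquad\gamma_i\le\frac2{i-u}.\tag{6}$$
In particular $\sum_i\gamma_i\le2\Lambda_u$ and $\sum_i\gamma_i^2\le7$. The choice of $\tau$ gives
$$2KS_t\le\mu W_u/16.\tag{7}$$

### C.1. Fluctuations

Put $\varphi(X,A)=l(X,A)-f(A)$ and $\varphi_i=\varphi(X_i,\cdot)$. Let $C_1>0$ be a uniform Lipschitz constant of $\varphi(X,\cdot)$ on $\mathbb D$.

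**Property 5.** *With probability at least $1-\delta$, every window $(u,t)$ and all $U,V\in\mathbb D$ satisfy*
$$\sum_{i=u+1}^ta_i\big(\varphi_i(U)-\varphi_i(V)\big)\le\frac\mu8W_u\|U-V\|^2+CS_tw_u\Lambda_u^2,\tag{8}$$
$$\sum_{i=u+2}^t\gamma_i\big(\varphi_i(Y_{i-1})-\varphi_i(Y_u)\big)\le\frac\mu4\sum_{i=u+2}^t\gamma_i\frac{W_u}{S_{i-1}}D_{i-1}^2+Cw_u\Lambda_u^2.\tag{9}$$

*Proof.* We apply Property 4 with $m=m_u\le C\Lambda_u$ and with $x$ a large constant multiple of $\Lambda_u$.

For (8), first take $U,V$ in a fixed $1/u$-net of $\mathbb D$ with at most $(Cu)^d$ points. Use
$$b_i=C_1a_i\|U-V\|,\qquad\theta=\frac{\mu}{16C_1^2w_uS_t}.$$
By (6), $\sum_i a_i^2\le2w_uW_uS_t$. Property 4 then gives (8) with $\mu/16$ in place of $\mu/8$.

Passing from the net to arbitrary $U,V$ at most doubles the quadratic term, and adds $CS_t/u+CW_u/u^2$. This is at most $CS_tw_u$, because $1/u\le w_u$ and $w_uW_u\le S_t$.

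For (9), set $i'=\max\{i-m,u\}$ and
$$\psi_i=\gamma_i\big(\varphi(\cdot,Y_{i'})-\varphi(\cdot,Y_u)\big),\qquad b_i=C_1\gamma_iD_{i'}.$$
These are $\mathcal F_{i-m}$-measurable, since they vanish when $i'=u$. By (5), $\|Y_{i-1}-Y_{i'}\|\le Cmw_u$. Replacing $Y_{i-1}$ by $Y_{i'}$ on the left of (9) therefore costs at most $Cw_u\Lambda_u^2$. Also
$$b_i^2\le2C_1^2\gamma_i^2D_{i-1}^2+C\gamma_i^2m^2w_u^2 .$$
Take $\theta=\mu/(8C_1^2w_u)$. By (6), $\gamma_i\le2w_uW_u/S_{i-1}$, so
$$\frac\theta2\sum_ib_i^2\le\frac\mu4\sum_i\gamma_i\frac{W_u}{S_{i-1}}D_{i-1}^2+Cm^2w_u.$$
The other two terms in Property 4 are at most $Cw_u\Lambda_u^2$. This gives (9).

For each $u$, we have used at most $u\big((Cu)^{2d}+1\big)$ inequalities. The constant in $x$ can be chosen so that their total failure probability is at most $\delta/u^2$. Sum over $u\ge2$. ∎

From now on we work on the event of Property 5.

### C.2. The descent inequality

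**Property 6.** *There is a constant $C_0\ge1$ such that, with $e_u=C_0w_u\Lambda_u^3$, every window $(u,t)$ satisfies*
$$\Gamma_{u,t}(U)\ge S_t\big(f(U)-f(Y_u)-e_u\big)-\tfrac\mu4W_u\|U-Y_u\|^2\qquad(U\in\mathbb D),\tag{10}$$
$$f(Y_t)+\tfrac\mu4\|Y_t-Y_u\|^2\le f(Y_u)+e_u.\tag{11}$$

*Proof.* Fix $u$, and introduce the running average
$$M_t=\frac1{S_t}\sum_{i=u+1}^ta_i\big(l_i(Y_{i-1})-l_i(Y_u)+2KD_{i-1}^2\big).$$
It starts at $M_{u+1}=0$. Sum Property 2 with weights $a_i$, using $\|U-Y_{i-1}\|^2\le2\|U-Y_u\|^2+2D_{i-1}^2$. This gives
$$\Gamma_{u,t}(U)\ge\sum_{i=u+1}^ta_i\big(l_i(U)-l_i(Y_u)\big)-S_tM_t-2KS_t\|U-Y_u\|^2-CS_tw_u .$$
Now apply (7), and apply (8) to the pair $(Y_u,U)$. We obtain
$$\Gamma_{u,t}(U)\ge S_t\big(f(U)-f(Y_u)-M_t-Cw_u\Lambda_u^2\big)-\tfrac{3\mu}{16}W_u\|U-Y_u\|^2.\tag{12}$$

It remains to bound $M_t$ from above. Take $U=Y_t$ in (12), use Property 3, and use (7) once more. The result is
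$$f(Y_t)-f(Y_u)+2KD_t^2-M_t\le-\frac\mu4\frac{W_u}{S_t}D_t^2+Cw_u\Lambda_u^2.\tag{13}$$
For $u+2\le i\le t$, the pair $(u,i-1)$ is also a window. By (13) for that window,
$$\begin{aligned}M_i-M_{i-1}&=\gamma_i\big(l_i(Y_{i-1})-l_i(Y_u)+2KD_{i-1}^2-M_{i-1}\big)\\&\le\gamma_i\Big(\varphi_i(Y_{i-1})-\varphi_i(Y_u)-\frac\mu4\frac{W_u}{S_{i-1}}D_{i-1}^2+Cw_u\Lambda_u^2\Big).\end{aligned}$$
Sum over $i$ and apply (9). The quadratic terms cancel, leaving $M_t\le Cw_u\Lambda_u^3$.

Substituting this into (12) proves (10). For (11), take $U=Y_t$ in (10), and use Property 3 and $S_t\le W_u$. ∎

## Appendix D. Global convergence: proof of Theorem 1

### D.1. Epochs

For $j\ge1$, let $t_j$ be the largest $t$ with $W_t\le(1+\tau)W_{t_{j-1}}$. Call the integers in $(t_{j-1},t_j]$ *epoch $j$*. By maximality of $t_j$,
$$W_{t_j}\ge(1-\tau/4)(1+\tau)W_{t_{j-1}}\ge(1+\tau/2)W_{t_{j-1}}.$$
Hence the sum of $w_t=a_t/W_t$ over an epoch lies in $[\tau/3,\tau]$. Define
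$$F_j=f(Y_{t_j}),\qquad\varepsilon_j=e_{t_j},\qquad\Delta_j=F_{j-1}-F_j+9\varepsilon_{j-1}.$$
By (6),
$$\varepsilon_{j-1}\le C\sum_{t_{j-1}<t\le t_j}w_t^2\Lambda_t^3.\tag{14}$$

Let $t_{j-1}\le t\le t_j$. Since $t\le2t_{j-1}$, we have $e_t\le8\varepsilon_{j-1}$. Apply (11) to $(t_{j-1},t)$ and to $(t,t_j)$; it holds trivially when the two endpoints coincide. This gives
$$f(Y_t)+\tfrac\mu4\|Y_t-Y_{t_{j-1}}\|^2\le F_{j-1}+\varepsilon_{j-1},\qquad F_j\le f(Y_t)+8\varepsilon_{j-1}.$$
Consequently
$$\Delta_j\ge8\varepsilon_{j-1},\qquad|f(Y_t)-F_{j-1}|\le\Delta_j,\qquad\tfrac\mu4\|Y_t-Y_{t_{j-1}}\|^2\le\Delta_j.\tag{15}$$

Put $q=(1+\tau/2)^{-1/2}$, and define
$$E_0=1,\qquad E_k=qE_{k-1}+\Delta_k=q^k+\sum_{j\le k}q^{k-j}\Delta_j .$$
For $t$ in epoch $k$, we have $w_t\le\Delta_k\le E_k$.

### D.2. Approximate criticality

**Property 7.** *There is a constant $C_*$ such that, for $t$ in epoch $k$ and $U\in\mathbb D$,*
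$$f(U)\le f(Y_t)+\langle\nabla h_t(Y_t),U-Y_t\rangle+C_*\big(\|U-Y_t\|^2+E_k\big).\tag{16}$$

*Proof.* Property 3 with $u=0$ gives
$$W_t\big(h_t(U)-h_t(Y_t)\big)=\Gamma_{0,t}(U)-\Gamma_{0,t}(Y_t)\ge\Gamma_{0,t}(U).$$
Split $\Gamma_{0,t}$ into the initial part $\Gamma_{0,t_0}$, which is bounded by $C$, and the windows $(t_{j-1},\min\{t_j,t\})$ for $1\le j\le k$. The total weight of these windows is $W_t-W_{t_0}$.

Apply (10) to each window and divide by $W_t$. Since $W_{t_{j-1}}/W_t\le q^{2(k-j)}$ and $1/W_t\le Cq^k$, we get
$$\begin{aligned}f(U)-f(Y_t)\le{}&h_t(U)-h_t(Y_t)+C\|U-Y_t\|^2+Cq^k\\&+C\sum_{j=1}^kq^{2(k-j)}\Big(|f(Y_t)-F_{j-1}|+\varepsilon_{j-1}+\|Y_t-Y_{t_{j-1}}\|^2\Big).\end{aligned}$$
By (15) and the Cauchy–Schwarz inequality, the last bracket is at most $C(k-j+1)\sum_{i=j}^k\Delta_i$. Moreover,
$$\sum_{j\le i}(k-j+1)q^{2(k-j)}\le Cq^{k-i}.$$
So the last sum is at most $CE_k$. Finally, expand the quadratic function $h_t$ at $Y_t$. ∎

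**Property 8.** *Let $t$ be in epoch $k$, with $C_*E_k<1$. Let $\mathbb L$ be an affine subspace containing $Y_t$, and let $\Pi$ be the orthogonal projection onto its direction space. There are $U_t\in\mathbb L\cap\mathbb D$ and $v_t\in\partial(f|_{\mathbb L})(U_t)$ with*
$$\|U_t-Y_t\|+\|v_t-\Pi\nabla h_t(Y_t)\|\le C\sqrt{E_k}.$$

*Proof.* Let $U_t$ maximize, over $\mathbb L\cap\mathbb D$, the function
$$f(U)-\langle\nabla h_t(Y_t),U-Y_t\rangle-(C_*+1)\|U-Y_t\|^2 .$$
The maximum is at least $f(Y_t)$. By (16), it is at most $f(Y_t)+C_*E_k-\|U_t-Y_t\|^2$. Hence $\|U_t-Y_t\|^2\le C_*E_k<1$, and $U_t$ is interior to $\mathbb D$. By Result II we may take
$$v_t=\Pi\nabla h_t(Y_t)+2(C_*+1)(U_t-Y_t).\qquad∎$$

Take $\mathbb L=\mathbb A$, and use the pair $(U_t,Y_t)$ in the definition of $s$. With (4) and (5), we obtain
$$s(A_t)^2\le CE_k\qquad\text{for $t$ in epoch }k.\tag{17}$$
This also holds when $C_*E_k\ge1$, because $s(A_t)$ is bounded.

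### D.3. End of the proof

Boundedness of the iterates is part of Property 1. Since $f$ is bounded on $\mathbb D$, telescoping and (14) give
$$\sum_{j\le k}E_j\le C+C\sum_{j\le k}\Delta_j\le C+C\sum_{t\le t_k}w_t^2\Lambda_t^3.\tag{18}$$

Let $T$ lie in epoch $k$, so that $t_k\le2T$. Because $w_t$ is nonincreasing and $\Lambda_{2t}\le2\Lambda_t$, the right side of (18) is at most $C\sum_{t\le T}w_t^2\Lambda_t^3$. Together with (17), this proves (2). The case $T\le t_0$ is absorbed into the constant. For $w_t=t^{-1/2}$, use $\sum_{t\le T}w_t\ge\sqrt T$ and $\sum_{t\le T}w_t^2\Lambda_t^3\le\Lambda_T^4$.

For (3) with $u\ge t_0$, start the construction of the epochs at $u$. Sum (11) over the epochs and apply (14). By (5), replacing $Y$ by $A$ costs at most $Cw_u\le Ce_u$, which (14) also bounds. The finitely many $u<t_0$ are absorbed into the constant.

Finally, suppose $\sum_tw_t^2\log^3t<\infty$. By (18), $\sum_kE_k$ and $\sum_k\Delta_k$ are finite. Then (15) and (5) show that $f(A_t)$ converges, and (17) shows that $s(A_t)\to0$.

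The map $\partial f$ is locally bounded, and both $\partial f$ and $N_{\mathbb K}$ have closed graphs. Every accumulation point of the bounded sequence $A_t$ is therefore critical. These conclusions hold with probability at least $1-\delta$ for every $\delta$, hence almost surely. ∎

## Appendix E. Convergence to a single point: proof of Theorem 2

### E.1. A generic error bound

**Property 9.** *Let $\phi$ be locally semiconcave on a Euclidean space. For almost every $v$ and every compact set $\mathbb B$, the set $\Sigma=\{x\in\mathbb B:v\in\partial\phi(x)\}$ is finite. Moreover, there are $c,c'>0$ such that*
$$x\in\mathbb B,\quad v'\in\partial\phi(x),\quad\|v'-v\|\le c\quad\Longrightarrow\quad\operatorname{dist}(x,\Sigma)\le c'\|v'-v\|.$$

*Proof.* The claim is trivial in dimension zero. Otherwise fix a closed ball of integer radius centred at $0$. Choose $b$ such that $\psi=\frac b2\|\cdot\|^2-\phi$ is $1$-strongly convex on this ball, and set $\psi=+\infty$ outside it.

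By Results II and III, for $x$ in the open ball,
$$v\in\partial\phi(x)\iff x=\nabla\psi^*(bx-v).$$
In that case $y=bx-v$ satisfies $\Psi(y)=v$, where $\Psi(y)=b\nabla\psi^*(y)-y$ is a Lipschitz map.

By Result IV, for almost every $v$ the map $\Psi$ has an invertible derivative at every preimage of $v$. Fix a $v$ with this property for all integer radii, and let $v\in\partial\phi(x)$. Choose a ball containing $x$ in its interior. For $(x',v')$ in the graph of $\partial\phi$ and close to $(x,v)$, put $y'=bx'-v'$. Then
$$\|x'-x\|\le\|y'-y\|\le c_x\|\Psi(y')-\Psi(y)\|=c_x\|v'-v\|\tag{19}$$
for a constant $c_x$. Taking $v'=v$ shows that the compact set $\Sigma$ is discrete, hence finite.

If the error bound failed, there would be $x_j\in\mathbb B$ and $v_j\in\partial\phi(x_j)$ with $v_j\to v$ and $\operatorname{dist}(x_j,\Sigma)>j\|v_j-v\|$. A subsequence of $x_j$ converges to a point of $\Sigma$, because the graph is closed. This contradicts (19). ∎

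Let $f_0$ be the objective with centre $0$, so that $f=f_0-\mu\langle Z,\cdot\rangle+\text{const}$. For each of the finitely many faces of $\mathbb K$, apply Property 9 to the restriction of $f_0$ to its affine hull $\mathbb L$, with $v=\mu\Pi Z$.

The preimage of a null set under a surjective linear map is null. So, for almost every $Z$, all the sets
$$\Sigma_{\mathbb L}=\{A\in\mathbb L\cap\mathbb D:0\in\partial(f|_{\mathbb L})(A)\}$$
are finite and satisfy the error bound. Fix such a $Z$, fix $\delta$, and work on the event of Property 5. Below, constants may also depend on $\delta$.

### E.2. The limit

We know that $E_k\to0$. Let $t$ be in epoch $k$, with $k$ large. Let $\mathbb L$ be the affine hull of the face whose relative interior contains $Y_t$.

By (4), $\Pi\nabla h_t(Y_t)=0$. Properties 8 and 9 then give a point of $\Sigma_{\mathbb L}$ within $C\sqrt{E_k}$ of $Y_t$. The union of the sets $\Sigma_{\mathbb L}$ is finite and $\|Y_t-Y_{t-1}\|\to0$. So this point is eventually independent of $t$; call it $A_\infty$. By (5),
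$$\|Y_t-A_\infty\|^2+\|A_t-A_\infty\|^2\le CE_k.\tag{20}$$
The limit is critical by Theorem 1. This proves the first assertion.

### E.3. The rates

For large $t$, the points $Y_t$ and $A_\infty$ lie in a common $\mathbb L$ with $0\in\partial(f|_{\mathbb L})(A_\infty)$. Result II and (20) give
$$F_k-f(A_\infty)\le C\|Y_{t_k}-A_\infty\|^2\le CE_k.$$

Put $R_k=\sum_{j>k}E_j$ and $\sigma_k=\sum_{t>t_k}w_t^2\Lambda_t^3$. Summing $E_j-qE_{j-1}=\Delta_j$ over $j>k$, and using (14), gives
$$(1-q)R_k-qE_k=F_k-f(A_\infty)+9\sum_{j\ge k}\varepsilon_j\le CE_k+C\sigma_k .$$
Since $E_k=R_{k-1}-R_k$, there is a constant $\vartheta<1$ such that, for large $k$,
$$R_k\le\vartheta R_{k-1}+\sigma_k.\tag{21}$$
Also, by (5), (15) and (20), every $t$ in epoch $k$ satisfies
$$\|A_t-A_\infty\|^2+|f(A_t)-f(A_\infty)|\le CR_{k-1}.\tag{22}$$

If $w_t=1/t$, then $W_t=t$, and $(1+\tau/2)^kt_0\le t_k\le2^kt_0$. So $\sigma_k$ decays geometrically in $k$, and by (21) so does $R_k$. Then (22) gives the second assertion.

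If $w_t=(1+\log t)/t$, then $\sigma_k\le Cy_k$ with $y_k=t_k^{-1}\log^5t_k$. The weights in an epoch sum to at most $\tau$, so
$$\frac{t_k-t_{k-1}}{t_k}\le\frac{\tau}{1+\log t_k}\longrightarrow0.$$
Hence $y_{k-1}/y_k\to1$, and (21) shows that $R_k/y_k$ is bounded. Then (22) gives the third assertion. Since $\delta$ is arbitrary, all three assertions hold almost surely. ∎

## Miscellaneous results used for the analysis

**Result I (Hoeffding's lemma).** If $|\xi|\le b$, then $\mathbb E\,e^{\theta(\xi-\mathbb E\xi)}\le e^{\theta^2b^2/2}$. The same holds conditionally.

**Result II (see [20]).** Suppose $\phi=\frac b2\|\cdot\|^2-\psi$ on an open ball, with $\psi$ finite and convex. Then $\partial\phi(x)=bx-\partial\psi(x)$ there. This map is locally bounded, has a closed graph, and contains $0$ at local extrema of $\phi$. For $v\in\partial\phi(x)$ and $y$ in the ball,
$$\phi(y)\le\phi(x)+\langle v,y-x\rangle+\tfrac b2\|y-x\|^2.$$

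**Result III (see [20]).** If $\psi$ is proper, lower semicontinuous and $1$-strongly convex, its conjugate $\psi^*$ is everywhere differentiable with $1$-Lipschitz gradient. Moreover, $y\in\partial\psi(x)$ if and only if $x=\nabla\psi^*(y)$.

**Result IV (Rademacher's theorem and the area formula [21]).** Let $\Psi:\mathbb R^m\to\mathbb R^m$ be Lipschitz. The set of points where $\Psi$ is not differentiable, or has a singular derivative, is mapped by $\Psi$ to a Lebesgue-null set.

**Result V (Bretagnolle–Huber inequality; see [22]).** For probability measures $\nu,\nu'$ and any event $\mathcal E$,
$$\nu(\mathcal E)+\nu'(\mathcal E^c)\ge\tfrac12e^{-\mathrm{KL}(\nu\|\nu')}.$$
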